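# Consistency of robust sieve estimators of higher order functional canonical directions under null-association constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alvarez, Boente and Kudraszow proved that projection-pursuit sieve estimators of the first canonical association and directions are consistent. They left open the subsequent ones, which are defined through null-association constraints. We prove strong consistency of the first $K$ pairs, for any fixed $K$ at which the canonical correlations have a gap. For association measures with continuous sample versions, we use analogues of their assumptions. For the Spearman and Kendall coefficients, which are step functions of the directions, we show that the constraints can be solved exactly near the target. This holds for Gaussian scale mixtures, without moment conditions, when the sieve dimensions satisfy $\log^2n\ll p,q\ll n/\log n$ (Spearman) or $\log n\ll p,q\ll n$ (Kendall). With a tolerance of order $n^{-2}$ in the constraints, $p+q=o(n)$ suffices. We also obtain rates when the leading canonical correlations are distinct and below one and the mixing variable satisfies two moment conditions. The exactly constrained Spearman estimator attains the minimax rate on a Gaussian smoothness class.

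*Key words:* Borsuk–Ulam theorem, Canonical correlation, Functional data, Rank correlation, Sieves

*AMS Subject Classification:* 62G35; 62H20

## 1. Introduction

When two curves are recorded on each subject, canonical correlation analysis summarizes their dependence by a few pairs of linear projections. Each pair is as strongly associated as possible among those unassociated with the earlier pairs. Leurgans et al. [14] showed that the sample problem needs regularization for functional data. The population problem is studied by He et al. [10], Eubank and Hsing [8] and, for several curves, Yamamoto and Terada [20]. Optimal rates for covariance-based estimators are given by Zhou and Chen [21].

To resist outliers, one may maximize a robust association measure in place of the Pearson correlation; see Alfons et al. [1] for multivariate data. Alvarez et al. [2] combined this idea with sieves. Their Theorem 4.1 gives strong consistency of the first pair, assuming that the sample association converges uniformly. Boente and Kudraszow [3] added roughness penalties, again for the first pair.

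Estimators of the later pairs are defined in Section 8 of [2], where their consistency is left open because of the null-association constraints. The related work known to us uses linear constraints instead. Jin and Cui [12] require orthogonal directions, so the variates need not be unassociated. Pfeiffer et al. [15] use the bilinear form of a robust covariance matrix.

The difficulty is greatest for rank measures, including the Spearman coefficient recommended in [2]. There the constraints ask several step functions to vanish at once. Uniform convergence makes them small near the target, but does not provide a common zero.

In this paper, we prove consistency of the higher order estimators of [2] with their constraints unchanged, both for continuous measures and for the two rank measures. For the latter, at Gaussian scale mixtures, explicit conditions on the sieve dimensions replace the uniform convergence assumption. Under further conditions we also obtain rates, which [2] and [3] do not give even for the first pair.

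To solve the constraints exactly, we first force a few chosen pairs of observations to be tied. The Borsuk–Ulam theorem, used as in the ham sandwich theorem [18], then solves the constraints up to a rounding error. Finally, we cancel that error by breaking the reserved ties suitably. Reserving a small structure for a final correction is the absorbing idea of Rödl et al. [16]. For the Spearman coefficient we select the pairs by the Fourier method of Kuperberg et al. [13] and Hoberg and Rothvoss [11]. Borst et al. [5] use that method for a similar correction in random integer programs.

Section 2 fixes notation and Section 3 defines the estimators. Section 4 states the results and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Notation and Preliminaries

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of a random element $Z=(X,Y)$ of a product $\mathcal H_1\times\mathcal H_2$ of separable Hilbert spaces. Let $\Gamma$ be a compact, self-adjoint, positive semidefinite operator on this product, with blocks $\Gamma_{ij}$. We assume throughout that $\Gamma_{11}$ and $\Gamma_{22}$ are injective.

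Following [14] and [8], we use the geometry of $\Gamma$. Let $\mathcal E_j$ be the completion of $\mathcal H_j$ for the inner product $u\cdot u'=\langle u,\Gamma_{jj}u'\rangle$, with norm $|\cdot|$. Unit vectors, distances and orthogonality refer to this inner product. A contraction $R:\mathcal E_2\to\mathcal E_1$ is defined by
$$r(u,v)=u\cdot Rv=\langle u,\Gamma_{12}v\rangle .$$

### 2.1. Association measures

An association measure is a symmetric functional $\rho$ of bivariate laws, with values in $[-1,1]$, such that $\rho(aU+b,cV+d)=\operatorname{sgn}(ac)\rho(U,V)$. Write $\rho_{XY}(u,v)=\rho(\langle u,X\rangle,\langle v,Y\rangle)$, and define $\rho_{XX}$ and $\rho_{YY}$ likewise. Their sample versions are $\rho_n$, $\rho_n^X$ and $\rho_n^Y$.

The sample Kendall coefficient is
$$\binom n2^{-1}\sum_{i<l}\operatorname{sgn}(U_i-U_l)\operatorname{sgn}(V_i-V_l),\qquad \operatorname{sgn}0=0 .$$
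The sample Spearman coefficient is the Pearson correlation of the mid-ranks. The sine normalizations used in [2] change neither the maximizers nor the zeros of these coefficients, so we omit them.

## 3. The estimators

### 3.1. Functional canonical correlation analysis

The canonical correlations are $r_k=\inf\{\|R-F\|:\operatorname{rank}F<k\}$. A *canonical system* of length $k$ consists of orthonormal families $(\Phi_j)_{j\le k}$ in $\mathcal E_1$ and $(\Psi_j)_{j\le k}$ in $\mathcal E_2$ with $R\Psi_j=r_j\Phi_j$ and $R^*\Phi_j=r_j\Psi_j$.

If $r_K>r_{K+1}$, systems of length $K$ exist by the spectral theorem, and $\mathcal L=\operatorname{span}(\Phi_1,\dots,\Phi_K)$ is the same for all of them.

### 3.2. Sieve approach

Fix bases $\{\delta_i\}$ of $\mathcal H_1$ and $\{\eta_i\}$ of $\mathcal H_2$. Let $\mathcal H_{1,p}$ and $\mathcal H_{2,q}$ be spanned by their first $p$ and $q$ elements, with unit spheres $\mathcal S_{1,p}$ and $\mathcal S_{2,q}$. Each of $p=p_n$ and $q=q_n$ tends to infinity, or equals the dimension of its space if that is finite. Put $d=p+q$.

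Given a tolerance $t_n\ge0$, define recursively
$$\mathcal B_k=\{(u,v)\in\mathcal S_{1,p}\times\mathcal S_{2,q}:\ |\rho_n^X(u,\hat\Phi_j)|\le t_n,\ |\rho_n^Y(v,\hat\Psi_j)|\le t_n\text{ for all }j<k\}.$$
Let $(\hat\Phi_k,\hat\Psi_k)$ be any point of $\mathcal B_k$ at which $\rho_n$ is within $1/n$ of its supremum over $\mathcal B_k$. Set $\hat\rho_k=\rho_n(\hat\Phi_k,\hat\Psi_k)$. Exact maximizers with $t_n=0$ are, up to scaling, the estimators of [2, Section 8].

We measure the error of the directions by
$$D_k=\inf\ \max_{j\le k}\Big\{\min_\pm|\hat\Phi_j\pm\Phi_j|+\min_\pm|\hat\Psi_j\pm\Psi_j|\Big\},$$
where the infimum runs over canonical systems of length $k$.

## 4. Consistency

Fix $K\ge1$. We use the following assumptions.

**A1** For unit vectors, $|\rho_{XY}(u,v)|=h(|r(u,v)|)$, $|\rho_{XX}(u,u')|=h_X(|u\cdot u'|)$ and $|\rho_{YY}(v,v')|=h_Y(|v\cdot v'|)$. The three functions are strictly increasing, vanish at $0$ and tend to $1$ at $1$, and $h$ is continuous.

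**A2** $r_K>r_{K+1}$.

**A3** $\Delta_n\to0$ almost surely. Here $\Delta_n$ is the largest of the suprema, over the sieve spheres, of $\big||\rho_n|-|\rho_{XY}|\big|$, $\big||\rho^X_n|-|\rho_{XX}|\big|$ and $\big||\rho^Y_n|-|\rho_{YY}|\big|$.

**A4** $Z=\mu+SG$, where $G$ is centered Gaussian with covariance $\Gamma$ and $S>0$ is a random variable independent of $G$.

Under A1, the $k$-th canonical association is $\rho_k=h(r_k)$.

**Theorem 4.1.** *Assume A1–A3 and $t_n=0$. Suppose that, almost surely for large $n$, the functions $\rho_n,\rho_n^X,\rho_n^Y$ are continuous on the sieve spheres. Then, with probability one and for every choice of the estimators:*

*(i) $\mathcal B_1,\dots,\mathcal B_K$ are nonempty for all large $n$;*

*(ii) $\hat\rho_k\to\rho_k$ and $|\rho_{XY}(\hat\Phi_k,\hat\Psi_k)|\to\rho_k$ for all $k\le K$;*

*(iii) $D_K\to0$.*

Our main result covers the rank measures, for which the continuity assumption fails.

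**Theorem 4.2.** *Let $\rho$ be the Spearman or Kendall coefficient. Assume A2, A4 and $d/n\to0$. Then A1 and A3 hold, and conclusions (i)–(iii) hold with probability one in each of these cases:*

*(a) $\rho$ is the Spearman coefficient, $t_n=0$, $\min(p,q)/\log^2n\to\infty$ and $d\log n/n\to0$;*

*(b) $\rho$ is the Kendall coefficient, $t_n=0$ and $\min(p,q)/\log n\to\infty$;*

*(c) $\rho$ is either coefficient and $4K^2/n^2\le t_n\to0$.*

**Remark 4.1.** A1 is C3 of [2], with continuity of $h$ in place of their C2. A2 and A3 are the higher order analogues of their C4 and C1. For $K=1$, our proof uses neither sample continuity nor the last two suprema in A3, so it recovers their theorem for continuous $h$.

Repeated values among $r_1,\dots,r_K$ are allowed. If $R$ is compact, every $k$ with $r_k>0$ is covered by some $K\ge k$.

**Remark 4.2.** When $\Gamma$ has infinite rank, every elliptical element without an atom at its center has the form in A4; see [4]. Theorem 4.2 puts no condition on the law of $S$.

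**Remark 4.3.** Exact constraints impose arithmetic conditions. Consider the Kendall coefficient with $\binom n2$ odd, and suppose that $\hat\Phi_1$ produces no ties. A vanishing sum of signs has an even number of nonzero terms. Hence $\hat\Phi_2$ and $\hat\Phi_3$ must each tie an odd number of pairs of observations, and they must tie a common pair.

### 4.1. Fisher-consistency

Under A1, the equation $\rho_{XX}(u,\Phi_j)=0$ means $u\cdot\Phi_j=0$. So canonical systems lying in $\mathcal H_1\times\mathcal H_2$ are, up to scale and sign, the population directions of [2, Section 8].

If in addition $r_1,\dots,r_K$ are distinct, (iii) gives $\rho_{XX}^2(\hat\Phi_k,\Phi_k)\to1$ and $\rho_{YY}^2(\hat\Psi_k,\Psi_k)\to1$ for all $k\le K$. This is the convergence in association considered in [2].

### 4.2. Rates of convergence

Let
$$b_n=\max_{k\le K}\{\operatorname{dist}(\Phi_k,\mathcal H_{1,p})+\operatorname{dist}(\Psi_k,\mathcal H_{2,q})\}.$$
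Put $\varepsilon_n^2=d/n+b_n^2$ in cases (a) and (c), and $\varepsilon_n^2=d/n+b_n^2+\log n/\min(p,q)$ in case (b).

Under A4, the centered variate of any element of $\mathcal E_j$ is defined as $S$ times an $L^2$ limit of Gaussian variables. Thus $\rho_n(\Phi_k,\Psi_k)$, the sample association of the true canonical variates, is well defined.

**Theorem 4.3.** *In addition to the assumptions of Theorem 4.2, suppose that $1>r_1>\dots>r_{K+1}$, that $\mathbb E S^2+\mathbb E S^{-1}<\infty$ and that $t_n=O(\sqrt{d/n})$. Then*
$$D_K=O_P(\varepsilon_n),\qquad \hat\rho_k=\rho_n(\Phi_k,\Psi_k)+O_P(\varepsilon_n^2)\quad(k\le K).$$

In particular, if $\varepsilon_n^2=o(n^{-1/2})$, then $\sqrt n(\hat\rho_k-\rho_k)_{k\le K}$ has the same normal limit as if the directions were known.

To assess this rate, let both spaces be infinite-dimensional. Fix trace-class $\Gamma_{11},\Gamma_{22}$ that are diagonal in the chosen bases, taken orthonormal in $\mathcal H_1$ and $\mathcal H_2$. Fix also $s>0$ and $1>r_1>\dots>r_K>r_{K+1}=0$. Let $\mathcal P_s$ be the class of centered Gaussian laws with these parameters such that $\operatorname{dist}(\Phi_k,\mathcal H_{1,p})$ and $\operatorname{dist}(\Psi_k,\mathcal H_{2,p})$ are at most $p^{-s}$ for all $k\le K\le p$.

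**Proposition 4.1.** *With $p=q=\lceil n^{1/(2s+1)}\rceil$ and $t_n=0$, the Spearman estimator satisfies $D_K=O_P(n^{-s/(2s+1)})$ uniformly on $\mathcal P_s$. Conversely, there is $c>0$ such that, for large $n$, every $k\le K$ and every estimator $\tilde\Phi$,*
$$\sup_{\mathcal P_s}\Pr\Big(\min_\pm|\tilde\Phi\pm\Phi_k|\ge c\,n^{-s/(2s+1)}\Big)\ge\tfrac12 .$$

## 5. Concluding remarks

Under the conditions above, the null-association constraints can be kept without losing consistency. For the Spearman coefficient they do not affect the rate either.

Our results concern fixed $K$, nonrandom sieves and global near-maximizers, and they give no guarantee for a particular algorithm. Convergence is in the norms induced by $\Gamma$, as in [14] and [2]. We do not know whether the logarithmic factors in cases (a) and (b) are needed, or whether the extra term in the rate of case (b) is sharp.

## Appendix. Proofs

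The letters $c,C$ denote positive constants that may change from line to line. "Eventually" means almost surely for all large $n$. Statements about $X$ also hold for $Y$.

### A.1. From feasibility to consistency

Let $1\le m<K$ and let $f=(f_0,\dots,f_m)$ be a tuple in $\mathcal S_{1,p}$. Put $\omega(f)=\inf\max_j|f_j-\phi_j|$, where the infimum runs over orthonormal $\phi_0,\dots,\phi_m$ in $\mathcal L$. Call $u\in\mathcal S_{1,p}$ *admissible* for $f$ if $|\rho_n^X(u,f_j)|\le t_n$ for $1\le j\le m$. Most of the work goes into proving the following property.

**(F)** There are $c,C$ and random variables $a_n\to0$ a.s. such that, eventually, every $f$ with $\omega(f)\le c$ has an admissible $u$ with $|u-f_0|\le C\{\omega(f)+a_n\}$. The same holds for $Y$.

**Lemma A.1.** *Assume A2, and let $\kappa_0$ be the least positive difference among $r_1,\dots,r_{K+1}$. Let $k\le K$, let $(\Phi_j,\Psi_j)_{j<k}$ be a canonical system and let $u,v$ be unit vectors. Put $\alpha^2=\sum_{j<k}\{(u\cdot\Phi_j)^2+(v\cdot\Psi_j)^2\}$. Some extension $(\Phi_k,\Psi_k)$ of the system satisfies*
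$$|u-\Phi_k|^2+|v-\Psi_k|^2\le(4/\kappa_0)\{r_k-r(u,v)+2\alpha^2\},\tag{1}$$
*and every extension satisfies*
$$|r(u,v)-r_k|\le|u-\Phi_k|^2+|v-\Psi_k|^2.\tag{2}$$

*Proof.* Let $A(u,v)=(Rv,R^*u)$ and $z=(u,v)/\sqrt2$, so that $r(u,v)=z\cdot Az$. On the orthogonal complement of the vectors $(\Phi_j,\Psi_j)$, $j<k$, the top eigenvalue of $A$ is $r_k$. Call its eigenspace $N$. The rest of the spectrum on that complement is at most $r_k-\kappa_0$.

Decompose $z=z_0+z_1+z_2$ orthogonally, with $z_0$ in the span of the earlier pairs and $z_1\in N$. Then $|z_0|^2\le\alpha^2$ and $r(u,v)\le r_k+|z_0|^2-\kappa_0|z_2|^2$. Hence
$$1-|z_1|^2\le\{r_k-r(u,v)+2\alpha^2\}/\kappa_0 .$$
A unit vector $z^*\in N$ nearest to $z$ has $|z-z^*|^2\le2(1-|z_1|^2)$. Since $r_k>0$, it has the form $(\Phi_k,\Psi_k)/\sqrt2$ for an extension of the system. This gives (1).

For any extension, $r(u,v)-r_k=(z-z^*)\cdot(A-r_k)(z-z^*)$, and $\|A-r_k\|\le2$ gives (2). ∎

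**Lemma A.2.** *A1–A3, $t_n\to0$ and (F) imply (i)–(iii).*

*Proof.* We use induction on $k$. Suppose that $D_{k-1}\to0$, and choose signs and a canonical system, depending on $n$, that realize this convergence. Extend the system by any pair $(\Phi,\Psi)$.

Since $\mathcal L$ is finite-dimensional, the normalized projection $f_0$ of $\Phi$ on the sieve satisfies $|f_0-\Phi|\to0$. Apply (F) to $(f_0,\hat\Phi_1,\dots,\hat\Phi_{k-1})$, and likewise for $Y$. For $k=1$, use the projections themselves. We obtain $(u',v')\in\mathcal B_k$ with $|u'-\Phi|+|v'-\Psi|\to0$. So $\mathcal B_k\ne\emptyset$, and $r(u',v')\to r_k$ by (2).

Since $\mathcal B_k$ is invariant under sign changes,
$$h(|r(\hat\Phi_k,\hat\Psi_k)|)\ge h(|r(u',v')|)-2\Delta_n-1/n .$$
Therefore $\liminf|r(\hat\Phi_k,\hat\Psi_k)|\ge r_k$. The constraints give $h_X(|\hat\Phi_k\cdot\hat\Phi_j|)\le t_n+\Delta_n$ for $j<k$, and similarly for $Y$. Thus $\alpha\to0$ when Lemma A.1 is applied to $(\hat\Phi_k,\pm\hat\Psi_k)$. Now (1) gives $D_k\to0$, and (2), A1 and A3 give (ii). ∎

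**Lemma A.3.** *There is $c_0>0$ such that, if $\omega(f)\le c_0$ and $\max_j|f_j'-f_j|\le c_0$, then $V=\operatorname{span}(f_0',\dots,f_m')$ has dimension $m+1$, and every unit $u\in V$ satisfies*
$$\min_\pm|u\pm f_0|\le C\Big\{\max_{1\le j\le m}|u\cdot f_j|+\omega(f)+|f_0'-f_0|\Big\}.$$

*Proof.* For small $c_0$ the $f_j'$ are nearly orthonormal, so $u=\sum_j\alpha_jf_j'$ with $|\alpha_j|\le2$. The matrix $(f_i\cdot f_j')_{1\le i,j\le m}$ has an inverse of norm at most $2$. Also $|f_i\cdot f_0'|\le2\omega(f)+|f_0'-f_0|$ for $i\ge1$.

Taking inner products of $u$ with $f_1,\dots,f_m$ therefore bounds $\alpha_1,\dots,\alpha_m$ by the right-hand side. The same bound follows for $|u-\alpha_0f_0|$, and hence for $\big||\alpha_0|-1\big|$. ∎

**Proof of Theorem 4.1.** The Borsuk–Ulam theorem states that an odd continuous map from the unit sphere of $\mathbb R^{m+1}$ to $\mathbb R^m$ has a zero. Apply it to $u\mapsto(\rho_n^X(u,f_j))_{1\le j\le m}$ on the sphere of $\operatorname{span}(f_0,\dots,f_m)$.

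At a zero $u$, both $u$ and $-u$ are admissible and $h_X(|u\cdot f_j|)\le\Delta_n$. Lemma A.3 gives (F) with $a_n=\sup\{x:\min(h_X(x),h_Y(x))\le\Delta_n\}$. Lemma A.2 completes the proof. ∎

### A.2. Uniform bounds for rank measures

From now on, assume A4 and $d/n\to0$, and take $\mu=0$ without loss of generality. Consider two projections whose Gaussian parts have correlation $r$. Conditioning on the scales shows that their Kendall and Spearman coefficients are, respectively,
$$h(r)=\frac2\pi\arcsin r,\qquad h(r)=\frac6\pi\,\mathbb E\arcsin\frac{rS_1^2}{\sqrt{(S_1^2+S_2^2)(S_1^2+S_3^2)}} .$$
Both functions are odd and continuous, with $h(1)=1$ and $h'\ge c$. Their derivatives are bounded on compact subsets of $(-1,1)$. So A1 holds with $h_X=h_Y=h$.

Identify $\mathcal H_{1,p}$ isometrically with $\mathbb R^p$. Then $\langle u,X_i\rangle=u\cdot x_i$, where $x_i=S_ig_i$ and $g_i\sim N(0,I_p)$. Define $y_i$ likewise. For a pair $e=(i,l)$ with $i<l$, put $x_e=x_i-x_l$, and regard $e$ as an edge on $\{1,\dots,n\}$. The vectors $x_e$ along a forest have a joint density, so almost surely the following holds.

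**(GP)** Along any forest with at most $p$ edges, the $x_e$ are linearly independent.

Let $T(u)=\{e:u\cdot x_e=0\}$ be the set of ties of $u\neq0$. By (GP), the sizes $\beta$ of the tied blocks satisfy $\sum(\beta-1)\le p-1$. Hence $|T(u)|\le p^2$. The mid-ranks $\mathrm{rk}_i(u)$ satisfy
$$2\,\mathrm{rk}_i(u)-n-1=\sum_l\operatorname{sgn}\{u\cdot(x_i-x_l)\},\qquad \sum_i\{2\,\mathrm{rk}_i(u)-n-1\}^2=\frac{n^3-\sum\beta^3}3=\frac{n^3}{3}\{1+O(d/n)\}.\tag{3}$$
So the sample Spearman coefficient is uniformly within $O(d/n)$ of the U-statistic with kernel $3\operatorname{sgn}(U_1-U_2)\operatorname{sgn}(V_1-V_3)$.

The next lemma follows the usual analysis of rank estimators [17, 9]. Write $\theta=(u,v)$ and $L_n(\theta)=\rho_n(\theta)-h(r(\theta))$. Suprema run over the sieve spheres.

**Lemma A.4.** *(a) We have $\mathbb E\sup|L_n|\le C\sqrt{d/n}$, and eventually $\sup|L_n|\le C\sqrt{(d+\log n)/n}$. The same bounds hold for $\rho_n^X(u,u')-h(u\cdot u')$ and its analogue for $Y$, and hence for $\Delta_n$.*

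*(b) Let $\mathbb ES^2+\mathbb ES^{-1}<\infty$, and let $\theta_0$ be a fixed pair of unit vectors with $|r(\theta_0)|<1$. For each $\kappa>0$, uniformly in $\theta$,*
$$|L_n(\theta)-L_n(\theta_0)|\le\kappa|\theta-\theta_0|^2+O_P(d/n).$$

*Proof.* The symmetrized kernels are bounded functions of a bounded number of indicators of closed half-spaces in $\mathbb R^{Cd}$. Letting these half-spaces vary freely gives a pointwise measurable class with uniform $L^2$ covering numbers $N(x)\le(C/x)^{Cd}$. Conditional expectations of the kernels obey the same bound.

By the maximal inequality in [6, Corollary 5.6], the $j$-th term of the Hoeffding decomposition has expected supremum at most
$$Cn^{-j/2}\int_0^1\{1+\log N(x)\}^{j/2}dx\le C(d/n)^{j/2}.$$
Together with the bounded differences inequality, this proves (a).

For (b), enlarge the sieves by the two components of $\theta_0$. The terms of order at least two contribute $O(d/n)$ in expectation. The linear term is a centered average of $\chi(u\cdot x_i,v\cdot y_i,r(\theta))$, where, for the two coefficients respectively,
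$$\chi(a,b,r)=2\,\mathbb E\operatorname{sgn}(a-U)\operatorname{sgn}(b-V),$$
$$\chi(a,b,r)=3\{J(a)J(b)+\mathbb E\operatorname{sgn}(U-a)J(V)+\mathbb EJ(U)\operatorname{sgn}(V-b)\}.$$
Here $(U,V)$ is $S$ times a standard normal pair with correlation $r$, and $J(a)=\mathbb E\operatorname{sgn}(a-U)$.

Since $\mathbb ES^{-1}<\infty$, the density of $U$ is bounded, so $\chi$ is Lipschitz in $(a,b)$. It is Lipschitz in $r$ near $r(\theta_0)$, because the bivariate normal law is Lipschitz in total variation there.

Now symmetrize with standard normal multipliers. Conditionally on the data, the Sudakov–Fernique inequality compares the resulting process with
$$\frac Cn\sum_i\{N_i\,u\cdot x_i+N_i'\,v\cdot y_i+N_i''\,r(\theta)\},$$
where $N_i,N_i',N_i''$ are independent standard normal variables. Since $\mathbb ES^2<\infty$, for small $x$ we get
$$\mathbb E\sup_{|\theta-\theta_0|\le x}|L_n(\theta)-L_n(\theta_0)|\le C\big(x\sqrt{d/n}+d/n\big).$$
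For larger $x$ this follows from (a).

Apply Markov's inequality on the shells of radii $2^l\sqrt{d/n}$. The probability that the remainder in (b) exceeds $Md/n$ is then at most $C/M+C\sum_{l\ge1}2^l/(M+\kappa4^{l-1})$. This tends to zero as $M\to\infty$. ∎

### A.3. Solving the constraints up to rounding

Given $f$, define $w_e\in\mathbb R^m$, for $e=(i,l)$, by
$$w_{e,j}=\operatorname{sgn}(f_j\cdot x_e)\quad\text{(Kendall)},\qquad w_{e,j}=\mathrm{rk}_i(f_j)-\mathrm{rk}_l(f_j)\quad\text{(Spearman)}.$$
Thus $|w_e|_\infty\le M$, with $M=1$ and $M=n$ respectively. Put
$$Q(u)=\sum_e\operatorname{sgn}(u\cdot x_e)\,w_e .$$
Then $\rho_n^X(u,f_j)=Q_j(u)/\binom n2$ for Kendall. By (3), $\rho_n^X(u,f_j)=6n^{-3}Q_j(u)\{1+o(1)\}$ for Spearman.

Let $\Pi$ be a partition of $\{1,\dots,n\}$ into blocks of size at most $\beta$, whose spanning forest has at most $p-m-1$ edges. Let $T_\Pi$ be the set of pairs inside blocks, and let $W=\{u:T(u)\supseteq T_\Pi\}$, a subspace of $\mathbb R^p$. Let $P$ be the orthogonal projection on $W^\perp$, and put $\nu=\beta^2m(m+1)/2$.

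**Lemma A.5.** *There are $f_j'\in W$ within $1/n$ of $f_j-Pf_j$, $0\le j\le m$, whose span contains a unit vector $u^*$ with $|Q(u^*)|_\infty\le\nu M$. Every neighborhood of $u^*$ contains a vector $u$ with $T(u)=T_\Pi$ and $|Q(u)|_\infty\le2\nu M$.*

*Proof.* Suppose that $m+1$ edges extend the spanning forest of $\Pi$ to a larger forest. By (GP), their functionals $u\mapsto u\cdot x_e$ are independent on $W$. So $\det(f_j'\cdot x_e)$ is a nonzero polynomial on $W^{m+1}$. Choose the $f_j'$ outside the zeros of these finitely many polynomials, and let $V$ be their span.

For nonzero $u\in V$, the partition into tied blocks then arises from $\Pi$ by at most $m$ mergers. Hence $|T(u)\setminus T_\Pi|\le\nu$.

By the Borsuk–Ulam theorem, $\sum_e\tanh(\lambda\,u\cdot x_e)w_e$ vanishes at some unit $u_\lambda\in V$. Let $\lambda\to\infty$ along a subsequence on which $u_\lambda\to u^*$ and every coefficient converges. The limiting coefficients lie in $[-1,1]$, vanish on $T_\Pi$, and equal $\operatorname{sgn}(u^*\cdot x_e)$ outside $T(u^*)$. This gives the first bound.

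By (GP), a small generic perturbation of $u^*$ within $W$ breaks all ties outside $T_\Pi$. It changes at most $\nu$ terms of $Q$, which gives the second bound. ∎

An admissible $u$ satisfies $|u\cdot f_j|\le C(t_n+\Delta_n)$ for $j\ge1$, because $h'\ge c$. Suppose that $u^*$ is a limit of admissible vectors, that $\omega(f)\le c_0$ and that $\max_j|Pf_j|\le c_0/2$. Then Lemma A.3 yields an admissible $u$ with
$$|u-f_0|\le C\{\omega(f)+t_n+\Delta_n+1/n+|Pf_0|\}.\tag{4}$$

**Proof of Theorem 4.2(c).** Take the partition into singletons, so that $P=0$ and $\nu\le K^2/2$. For either coefficient and large $n$, Lemma A.5 gives $|\rho_n^X(u^*,f_j)|\le4K^2/n^2$. So $u^*$ is admissible, and (4) proves (F). Apply Lemmas A.4(a) and A.2. ∎

### A.4. Exact solutions

Let $\mathcal M=\{(1,2),(3,4),\dots\}$, restricted to indices at most $n$. For $e=(i,l)\in\mathcal M$, put $g_e=x_e/(S_i^2+S_l^2)^{1/2}$. These vectors are independent and $N(0,I_p)$. We use two facts.

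*Breaking reserved ties.* Suppose that the pairs in $E\subset\mathcal M$ are blocks of $\Pi$, that $T(u)=T_\Pi$, and that
$$-Q(u)=\sum_{e\in E}s_ew_e\quad\text{with } s_e\in\{-1,0,1\}.\tag{5}$$
By (GP), some $u^\circ$ has $u^\circ\cdot x_e=s_e$ on $E$ and $u^\circ\cdot x_e=0$ on $T_\Pi\setminus E$. Then $Q(u+tu^\circ)=0$ for all small $t>0$. So if (5) holds for the vectors $u$ of Lemma A.5, then $u^*$ is a limit of exact solutions.

*The cost of reserving ties.* A $p\times\ell$ standard Gaussian matrix has least singular value below $\sqrt p-\sqrt\ell-t$ with probability at most $e^{-t^2/2}$ [7, Theorem II.13]. Let $\ell\log n=o(p)$. By a union bound, eventually every family $\mathcal G$ of at most $\ell$ vectors $g_i$ or $g_e$, with no index used twice, has least singular value at least $\sqrt p/2$. If its span contains $W^\perp$, then for all $z\in\mathbb R^p$,
$$|Pz|^2\le\frac4p\sum_{g\in\mathcal G}(z\cdot g)^2 .\tag{6}$$

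**Proof of Theorem 4.2(b).** We first remove the parity obstruction of Remark 4.3 by a Chevalley–Warning type argument. On $\mathbb F_2^n$, consider the polynomial
$$\prod_{j=1}^m\Big(1+|T(f_j)|+\sum_{(i,l)\in T(f_j)}z_iz_l\Big).$$
It has degree at most $2m$ and equals $1$ at $(1,\dots,1)$. Let $I$ be the support of a monomial of least degree in its multilinear form. Then $|I|\le2m$, and the polynomial equals $1$ at the indicator of $I$. Therefore each $T(f_j)$ has an even number of pairs not contained in $I$.

For small $\omega(f)$ and $\sigma\in\{\pm1\}^m$, the set $\{g:\operatorname{sgn}(f_j\cdot g)=\sigma_j,\ 1\le j\le m\}$ has Gaussian measure at least $c$. These sets form a class of VC dimension $O(p)=o(n)$. By the Vapnik–Chervonenkis inequality, eventually each of them contains at least $cn$ of the $g_e$.

Take $\beta=2m$. Choose $E\subset\mathcal M$ avoiding $I$, with $2\nu$ pairs satisfying $w_e=\sigma$ for each $\sigma$. Let the nontrivial blocks of $\Pi$ be $I$ and the pairs in $E$. For $u$ as in Lemma A.5,
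$$Q_j(u)\equiv\binom n2-|T_\Pi|-|T(f_j)\setminus T_\Pi|\equiv\binom n2-|T_\Pi|\pmod 2 .$$
So all coordinates of $Q(u)$ have the same parity. Consequently $-Q(u)$ is a sum of $|Q(u)|_\infty\le2\nu$ vectors of $\{\pm1\}^m$, and (5) holds.

By Gaussian tail bounds, eventually every $g$ among the $g_i$ and $g_e$ satisfies $|g|\le2\sqrt p$ and $|\phi\cdot g|\le C\sqrt{\log n}$ for all unit $\phi\in\mathcal L$. Apply (6) to the bounded family formed by the $g_i$, $i\in I$, and the $g_e$, $e\in E$. This gives
$$\max_j|Pf_j|\le C\{\omega(f)+\sqrt{\log n/p}\}.$$
Hence (4) proves (F) with $a_n=\Delta_n+\sqrt{\log n/\min(p,q)}$, and Lemma A.2 applies. ∎

For the Spearman coefficient the rounding error has order $n$, and the weights depend on the data through $f$. The next lemma handles both problems.

**Lemma A.6.** *In case (a) there are integers $\ell\asymp\log n$ such that, eventually, every $f$ with $\omega(f)\le c$ has a set $E\subset\mathcal M$ of size $\ell$ with the following properties.*

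*(1) $w_e\in\mathbb Z^m$ for $e\in E$.*

*(2) Every $z\in\mathbb Z^m$ with $|z|\le cn\sqrt\ell$ equals $\sum_{e\in E}s_ew_e$ for some $s_e\in\{-1,0,1\}$.*

*(3) The projection $P$ on $\operatorname{span}\{x_e:e\in E\}$ satisfies $|Pf_0|\le C\sqrt{p/n}$ and $\max_j|Pf_j|=o(1)$, uniformly in $f$.*

*Proof.* Put $\gamma=\sqrt{p\log n/n}$. Then $\gamma\to0$ and $p\log n=o(\gamma n)$. Let $\|x\|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$. For $\xi\in[-\frac12,\frac12]^m$, put $\lambda(\xi)=\min(1,n|\xi|_\infty)$.

*Step 1: reduction to $n^{Cp}$ tuples.* Replace $f_0$ by a point $\bar f_0$ within $1/n$ of it, taken from a fixed net of the sphere with at most $(3n)^p$ points.

For $j\ge1$, consider the cone of vectors $z$ with $\operatorname{sgn}(z\cdot x_e)\in\{0,\operatorname{sgn}(f_j\cdot x_e)\}$ for all $e$. It is polyhedral, pointed and nonzero, so it has an extreme ray. A unit vector $\bar f_j$ on that ray is orthogonal to the $x_e$ of a forest $F_j$ with $p-1$ edges, and $F_j$ determines it up to sign.

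The sample Kendall coefficient of $f_j$ and $\bar f_j$ is at least $1-p^2/\binom n2$. By Lemma A.4(a), $|f_j-\bar f_j|\to0$ uniformly.

Let $I$ be the set of vertices of these forests, so $|I|\le2mp$. By (GP), no $\bar f_j$ with $j\ge1$ ties an index $i\notin I$ with another index. For such $i$, the rank $\mathrm{rk}_i(f_j)=\mathrm{rk}_i(\bar f_j)$ is an integer. So for pairs avoiding $I$, the weights $w_e$ are integer vectors and can be computed from $\bar f$.

The tuple $\bar f$ is specified by a *label*, consisting of $\bar f_0$, the forests and the signs. There are at most $n^{Cp}$ labels. Fix one and condition on the observations in $I$. Then $\bar f$ is fixed and the other observations remain i.i.d. For small $\omega(f)$, we need only consider the case where the Gram matrix of $\bar f$ has eigenvalues in $[1/2,2]$.

*Step 2: anticoncentration at one frequency.* Call $i\notin I$ *regular* if $S_i\in[1/B,B]$ and $|\bar f_j\cdot x_i|\le B$ for $0\le j\le m$. Choose the constant $B$ so that this has probability at least $0.995$. Let $\bar{\mathcal M}$ consist of the pairs of $\mathcal M$ with two regular ends and $|\bar f_0\cdot g_e|\le\gamma$.

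Pairs avoiding $I$ belong to $\bar{\mathcal M}$ independently, with probability in $[c\gamma,\gamma]$. Outside an event of probability $Ce^{-c\gamma n}$, there are therefore at least $0.99n$ regular indices, and $c\gamma n\le|\bar{\mathcal M}|\le\gamma n$.

Fix $\xi\ne0$, say with $|\xi_1|=|\xi|_\infty$. Condition further on:

- the scales and all projections $\bar f_j\cdot x_i$ with $j\ne1$;
- the set of regular indices and the values $\bar f_1\cdot x_i$ of the other indices;
- the unordered set of values $\bar f_1\cdot x_i$ of the regular indices.

This determines $\bar{\mathcal M}$ and the ranks in coordinates $2,\dots,m$. In the first coordinate, only the assignment of values to regular indices remains random. The probability of an assignment is proportional to a product of conditional normal densities, one for each regular index. On $[-B,B]$ these densities lie between two positive constants. So exchanging two values changes the probability by at most a constant factor $\Lambda$.

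It follows that, given the ranks of any set of regular indices, a further regular index receives each unused available rank with probability at least $1/(\Lambda n)$. To see this, exchange that rank with the most likely one.

Next, for every real $x$, at least $n/4$ integers $a\in[1,n]$ satisfy $\|\xi_1a+x\|_{\mathbb T}\ge\lambda(\xi)/8$. Indeed, $a_0=\min\{\lfloor n/2\rfloor,\lfloor1/(2|\xi_1|)\rfloor\}$ has $\|\xi_1a_0\|_{\mathbb T}\ge\lambda(\xi)/4$. So one of $a$ and $a+a_0$ qualifies for each $a\le n-a_0$.

Reveal the ranks in $\bar{\mathcal M}$ pair by pair. When the second rank of a pair $e$ is revealed, at least $n/4-0.01n-2\gamma n\ge n/5$ available ranks give $\|\xi\cdot w_e\|_{\mathbb T}\ge\lambda(\xi)/8$. This event thus has conditional probability at least $1/(5\Lambda)$. By comparison with a binomial variable, it occurs for at least $c\gamma n$ pairs, except with probability $Ce^{-c\gamma n}$.

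*Step 3: all labels and frequencies.* Take a union bound over the labels and over an $n^{-2}$-net of $\{1/(2mn)\le|\xi|_\infty\le1/2\}$. The failure probability $n^{Cp}e^{-c\gamma n}$ is summable.

Since $|w_e|_\infty\le n$, the conclusion of Step 2 extends from the net to this whole region, with $16$ in place of $8$. It extends to $|\xi|_\infty\le1/(2mn)$ by homogeneity, because there $\|\xi\cdot w_e\|_{\mathbb T}=|\xi\cdot w_e|$. Hence there is $c_1>0$ such that, eventually, for all relevant labels and all $\xi$,
$$\frac1{|\bar{\mathcal M}|}\sum_{e\in\bar{\mathcal M}}\cos^2(\pi\,\xi\cdot w_e)\le e^{-c_1\lambda(\xi)^2}.\tag{7}$$

*Step 4: choice of $E$.* Let $\ell=\lceil(m+3)\log n/c_1\rceil$ and $F_E(\xi)=\prod_{e\in E}\cos^2(\pi\,\xi\cdot w_e)$. By Maclaurin's inequality and (7), the average of $F_E(\xi)$ over the $\ell$-subsets $E$ of $\bar{\mathcal M}$ is at most $e^{-c_1\ell\lambda(\xi)^2}$. Integrating over $[-\frac12,\frac12]^m$, we find a subset $E$ with
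$$\int|\xi|^2F_E\le C(n\sqrt\ell)^{-m-2}+me^{-c_1\ell}\le C(n\sqrt\ell)^{-m-2}.$$
Also $F_E(\xi)\ge1-\pi^2m\ell n^2|\xi|^2$ and $F_E\ge0$, so $\int F_E\ge c(n\sqrt\ell)^{-m}$.

Let the $s_e$ be independent, equal to $0$ with probability $1/2$ and to $\pm1$ with probability $1/4$ each. For $z\in\mathbb Z^m$, Fourier inversion gives
$$\Pr\Big(\sum_{e\in E}s_ew_e=z\Big)=\int F_E(\xi)\cos(2\pi\,\xi\cdot z)\,d\xi\ \ge\ \int F_E-2\pi^2|z|^2\int|\xi|^2F_E .$$
This is positive for $|z|\le cn\sqrt\ell$, which proves property (2). Property (1) was shown in Step 1.

Finally, $\ell\log n=o(p)$, so (6) applies. It gives $|P\bar f_0|^2\le4\ell\gamma^2/p\le C\log^2n/n\le Cp/n$. For $j\ge1$, regularity gives $|\bar f_j\cdot g_e|\le2B^2$, so $|P\bar f_j|^2\le C\ell/p\to0$. The bounds on $|f_j-\bar f_j|$ from Step 1 now give property (3). ∎

**Proof of Theorem 4.2(a).** Let the nontrivial blocks of $\Pi$ be the pairs in the set $E$ of Lemma A.6. The vectors $u$ of Lemma A.5 satisfy $T(u)=E$ and $|Q(u)|\le Cn$.

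We check that $Q(u)\in\mathbb Z^m$. Indices with a noninteger mid-rank under $f_j$ come in blocks of even size, so their number is even. Hence the number of pairs with $w_{e,j}\in\frac12+\mathbb Z$ is even. None of these pairs lies in $E$, so each has coefficient $\pm1$ in $Q_j(u)$. Thus $Q_j(u)$ is an integer.

Since $\ell\to\infty$, property (2) of Lemma A.6 gives (5) for large $n$. Property (3) and inequality (4) then prove (F) with $a_n=\Delta_n+\sqrt{d/n}$. Apply Lemma A.2. ∎

### A.5. Rates

**Proof of Theorem 4.3.** In all three cases, (F) holds with $a_n=O_P(\varepsilon_n)$. Assume inductively that $D_{k-1}=O_P(\varepsilon_n)$, with $D_0=0$.

The pair $\theta_k=(\Phi_k,\Psi_k)$ is unique up to a common sign. By Theorem 4.2 and Lemma A.4(a), $\hat\theta=(\hat\Phi_k,\hat\Psi_k)$ eventually has $r(\hat\theta)>0$. So $\hat\theta\to\theta_k$ after a common change of sign.

As in Lemma A.2, property (F) gives $\theta'\in\mathcal B_k$ with $|\theta'-\theta_k|=O_P(\varepsilon_n)$. By (2) and Lemma A.4(b),
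$$\hat\rho_k\ge\rho_n(\theta')-1/n\ge\rho_n(\theta_k)-O_P(\varepsilon_n^2).\tag{8}$$

For $\hat\theta$, the constraints give $\alpha\le C(t_n+\Delta_n+D_{k-1})=O_P(\varepsilon_n)$ in Lemma A.1. By (1) and the bounds on $h'$ near $r_k$, there is $\kappa>0$ with
$$h(r(\hat\theta))\le\rho_k-2\kappa|\hat\theta-\theta_k|^2+O_P(\varepsilon_n^2).$$
Lemma A.4(b) then gives
$$\hat\rho_k\le\rho_n(\theta_k)-\kappa|\hat\theta-\theta_k|^2+O_P(\varepsilon_n^2).\tag{9}$$
Together, (8) and (9) prove both assertions at order $k$. ∎

**Proof of Proposition 4.1.** The chosen dimensions satisfy case (a), and $\varepsilon_n=O(n^{-s/(2s+1)})$ on $\mathcal P_s$. The constants and probability bounds above depend on the law only through $K$, $r_1,\dots,r_{K+1}$, the law of $S$ and a bound on $b_n$. The upper bound is therefore uniform.

For the lower bound, put $e_i=\delta_i/|\delta_i|$, $N=\lceil n^{1/(2s+1)}\rceil$ and $\vartheta^2=c_2N/n$. Take $\Psi_j=\eta_j/|\eta_j|$ for $j\le K$ and $\Phi_j=e_j$ for $j\ne k$. For $\sigma\in\{\pm1\}^N$, let
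$$\Phi_k^\sigma=\sqrt{1-\vartheta^2}\,e_k+\vartheta N^{-1/2}\sum_{i=1}^N\sigma_ie_{K+i}.$$
For small $c_2$ we have $\vartheta\le(K+N)^{-s}$, so these directions define laws in $\mathcal P_s$. The Varshamov–Gilbert bound gives at least $2^{N/8}$ sign vectors at mutual Hamming distance at least $N/8$. Their directions are at distance at least $\vartheta/2$ from each other, even allowing a change of sign.

These laws differ only in finitely many standardized coordinates. The covariance matrices of those coordinates have eigenvalues in $[1-r_1,1+r_1]$ and differ by at most $C\vartheta$ in Frobenius norm. The Kullback–Leibler divergence between two samples is therefore at most $Cn\vartheta^2=Cc_2N$. For small $c_2$, Fano's inequality [19, Chapter 2] completes the proof. ∎

## References

[1] A. Alfons, C. Croux, P. Filzmoser, Robust maximum association estimators, J. Amer. Statist. Assoc. 112 (2017).

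[2] A. Alvarez, G. Boente, N. Kudraszow, Robust sieve estimators for functional canonical correlation analysis, J. Multivariate Anal. 170 (2019).

[3] G. Boente, N. Kudraszow, Robust smoothed canonical correlation analysis for functional data, Statist. Sinica 32 (2022); arXiv:2011.10576.

[4] G. Boente, M. Salibián-Barrera, D. Tyler, A characterization of elliptical distributions and some optimality properties of principal components for functional data, J. Multivariate Anal. 131 (2014).

[5] S. Borst, D. Dadush, D. Mikulincer, Integrality gaps for random integer programs via discrepancy, arXiv:2203.11863.

[6] X. Chen, K. Kato, Jackknife multiplier bootstrap: finite sample approximations to the U-process supremum with applications, Probab. Theory Related Fields 176 (2020); arXiv:1708.02705.

[7] K. Davidson, S. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces I, North-Holland, 2001.

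[8] R. Eubank, T. Hsing, Canonical correlation for stochastic processes, Stochastic Process. Appl. 118 (2008).

[9] Y. Fan, F. Han, W. Li, X.-H. Zhou, On rank estimators in increasing dimensions, J. Econometrics 214 (2020).

[10] G. He, H.-G. Müller, J.-L. Wang, Functional canonical analysis for square integrable stochastic processes, J. Multivariate Anal. 85 (2003).

[11] R. Hoberg, T. Rothvoss, A Fourier-analytic approach for the discrepancy of random set systems, arXiv:1806.04484.

[12] J. Jin, H. Cui, Asymptotic distributions in the projection pursuit based canonical correlation analysis, Sci. China Math. 53 (2010).

[13] G. Kuperberg, S. Lovett, R. Peled, Probabilistic existence of regular combinatorial structures, Geom. Funct. Anal. 27 (2017).

[14] S. Leurgans, R. Moyeed, B. Silverman, Canonical correlation analysis when the data are curves, J. Roy. Statist. Soc. B 55 (1993).

[15] P. Pfeiffer, A. Alfons, P. Filzmoser, Efficient computation of sparse and robust maximum association estimators, arXiv:2311.17563.

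[16] V. Rödl, A. Ruciński, E. Szemerédi, A Dirac-type theorem for 3-uniform hypergraphs, Combin. Probab. Comput. 15 (2006).

[17] R. Sherman, The limiting distribution of the maximum rank correlation estimator, Econometrica 61 (1993).

[18] A. Stone, J. Tukey, Generalized "sandwich" theorems, Duke Math. J. 9 (1942).

[19] A. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[20] M. Yamamoto, Y. Terada, Functional multiple-set canonical correlation analysis revisited: from finite-dimensional samples to infinite-dimensional populations, arXiv:2608.22170.

[21] Y. Zhou, D.-R. Chen, The optimal rate of canonical correlation analysis for stochastic processes, J. Statist. Plann. Inference 207 (2020).
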